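\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\risk}{\operatorname{risk}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\uma}{\textsc{Uma}}
\newcommand{\puma}{\textsc{Puma}}

\title{Unconfused Multiclass Learning\\ under Instance-Dependent Confusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

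\begin{abstract}
Louche and Ralaivola showed how to learn a multiclass linear concept with
margin $\theta$ from labels corrupted by a known invertible confusion matrix.
Their theorem needs this matrix to describe the noise exactly, at every point.
If an adversary may also flip labels at a point-dependent rate of at most
$\eta$, a perturbation argument only guarantees a risk of order $\eta/\theta$.
We remove the factor $1/\theta$. For every constant $c>0$ and every
$\eta\le\theta^{c}$, a new additive algorithm, \puma{} (Pairwise Unconfused
Multiclass Algorithm), reaches risk $\eta+O(\eta^{3/2})+\varepsilon$ in
polynomial time, for any number of classes and any input distribution. Here
$\eta$ adds up one noise budget per wrong label. A second algorithm gives risk
$(1+o(1))\eta+\varepsilon$ with no margin at all, for $Q$ classes in dimension
$d$ and $\eta\le(dQ)^{-c}$. A statistical query lower bound shows that the
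leading term $\eta$ is optimal, including its constant.
\end{abstract}

\section{Introduction}

\paragraph{Context.}
Consider points of $\R^d$ that a linear concept $t$ sorts into $Q$ classes with
margin $\theta$. The learner sees corrupted labels $Y$ and must predict the
true labels $t(X)$. Louche and Ralaivola~\cite{LR} assume that
\begin{equation}\label{eq:exact}
\Pb(Y=p\mid X=x)=C_{p\,t(x)}\qquad\text{for all }x,
\end{equation}
with $C$ known and invertible. Their algorithm \uma{} multiplies class averages
by $C^{-1}$ and passes the results to an ultraconservative
learner~\cite{CS}. Their main result \cite[Proposition~4]{LR} states that, given
polynomially many examples, it converges after $O(1/\theta^2)$ updates.

The equality in~\eqref{eq:exact} matters. The correlation of an update with the
target weights is only guaranteed to be about $\theta$ times the current risk,
and an error of size $\eta$ in~\eqref{eq:exact} can shift this correlation by
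about $\eta$. The argument therefore stops at risk $\eta/\theta$, and says
nothing once $\eta\ge\theta$.

\begin{example}
In the application proposed in~\cite{LR}, the labels come from a rough
classifier whose confusion matrix is estimated on held-out data. Such a
classifier does not err at exactly the same rate throughout a class, and the
estimate has its own error. Suppose that these two effects have size
$\theta^{1/10}$. The noise model then becomes exact as $\theta\to0$, but the
bound $\eta/\theta$ is vacuous. Our results give risk $O(\theta^{1/10})$ in
polynomial time.
\end{example}

\paragraph{Contributions.}
We let an adversary act before $C$ does. At each point it may replace the true
label by a wrong label $r$ with any probability up to a budget $\eta_r$. We
write $\eta$ for the largest flip probability that the budgets allow, so
that~\eqref{eq:exact} is the case $\eta=0$. For every constant $c>0$ we prove
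the following.
\begin{enumerate}
\item If $\eta\le\theta^c$, risk $\eta+O(\eta^{3/2})+\varepsilon$ is reached in
polynomial time, with a sample size that does not depend on $d$
(Theorem~\ref{th:main}). The same algorithm has a mistake bound on adversarial
sequences.
\item If $\eta\le(dQ)^{-c}$, risk $\eta+O(\eta^{5/4})+\varepsilon$ is reached
in polynomial time without any margin (Theorem~\ref{th:nomargin}).
\item No polynomial statistical query learner improves the leading term $\eta$
by a constant factor, even when it is given a margin (Theorem~\ref{th:lower}).
\end{enumerate}
These gains have a price. Our classifiers are not linear, and the sample size
and number of updates are polynomials whose degree grows with $1/c$. For
constant $\eta$ we obtain quasi-polynomial time only.

\paragraph{Related Work.}
Undoing known noise by averaging goes back to~\cite{Bylander,BFKV} for two
classes. For several classes, the correction by $C^{-1}$ is used
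in~\cite{LR,Patrini,vRW}.

With $C=I$ and $Q=2$, our adversary is that of Massart noise. Diakonikolas,
Gouleakis and Tzamos~\cite{DGT} reached error $\eta+\varepsilon$ on the noisy
labels in polynomial time. Simpler, online and more sample-efficient algorithms
followed~\cite{CKMY,DKTZ,CKST,DZ}. They rest on an inequality that holds at
every point, whatever the adversary does. We borrow this inequality, and the
idea of dividing it by the current score~\cite{CKMY,CKST,DZ}. The inequality
fails on points of a third class, and repairing it there is our main step.

For $Q\ge3$, Diakonikolas, Ma, Ren and Tzamos~\cite{DMRT} prove statistical
query hardness for certain singular confusion matrices. The robust learners
of~\cite{DIKZ,DIM,AZ} make assumptions on the input distribution. Without such
assumptions we know of two routes. The first treats the flips as arbitrary
errors. In polynomial time, the known methods then lose a factor $1/\theta$, or
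$d$ without a margin, up to logarithms, already for two
classes~\cite{LS,BS,KL}. The second uses the kernel of Beygelzimer et
al.~\cite{BPS}, which builds on~\cite{KS}, to separate each class from all
others, and then runs a binary algorithm. Its cost is
$\exp\tilde O(\min\{Q\ln^2(1/\theta),\,\theta^{-1/2}\ln Q\})$, which is
super-polynomial already for $Q=3$. Like~\cite{KS,BPS}, we draw on rational
approximation of the sign function, in the manner of Newman~\cite{Newman}. We
never separate a class from the union of the others, and this is why a constant
degree is enough.

Theorem~\ref{th:nomargin} also uses Forster decompositions~\cite{DKT,DTK} and
the residual-fitting loop of multicalibration~\cite{HKRR}.
Theorem~\ref{th:lower} adapts the binary lower bounds of Diakonikolas and
Kane~\cite{DK} and of Nasser and Tiegel~\cite{NT}, which use the hidden
directions of~\cite{DKS}. We include a proof because we need several labels, a
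margin and a vanishing noise rate at once.

\paragraph{Organization of the paper.}
Section~\ref{sec:setting} defines the noise model. Section~\ref{sec:puma}
describes and analyses \puma. Section~\ref{sec:nomargin} removes the margin,
and Section~\ref{sec:lower} proves the lower bound.

\section{Setting and Problem}\label{sec:setting}

\subsection{Instance-Dependent Noise with Underlying Linear Concept}

Let $\D$ be a distribution on the unit sphere of $\R^d$, let $Q\ge2$, and let
$t:\R^d\to\{1,\dots,Q\}$ be the concept. The margin assumption is that
of~\cite{LR}.

\begin{assumption}[Margin $\theta$]\label{ass:margin}
There are $w_1^*,\dots,w_Q^*\in\R^d$ with $\sum_q\|w_q^*\|^2=1$ such that,
almost surely, $\ip{w^*_{t(X)}-w^*_r}{X}>\theta$ for all $r\ne t(X)$.
\end{assumption}

We take $0<\theta\le1$, except in Section~\ref{sec:nomargin}, where $\theta=0$.

\begin{definition}[Admissible vectors]
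Fix budgets $\eta_1,\dots,\eta_Q\ge0$ with $\alpha\doteq\sum_q\eta_q<1$. A
probability vector $\lambda\in\R^Q$ is \emph{admissible for class $q$} if
$\lambda_r\le\eta_r$ for all $r\ne q$. We set
\[
\eta\doteq\max_q\,(\alpha-\eta_q),\qquad
\bar\eta\doteq\max_q\frac{\alpha-\eta_q}{1-\eta_q}.
\]
\end{definition}

Both maxima are attained at the smallest budget, which is at most $\eta$. Hence
\begin{equation}\label{eq:etas}
\eta\le\bar\eta\le\alpha\le2\eta,\qquad \bar\eta\le\eta/(1-\eta).
\end{equation}

\begin{assumption}[Noise]\label{ass:noise}
There is an invertible real $Q\times Q$ matrix $C$ such that the law of $Y$
given $X=x$ is the vector $C\lambda(x)$, where $\lambda(x)$ is admissible for
$t(x)$. The learner knows $C$ and the budgets. The measurable map
$x\mapsto\lambda(x)$ is unknown and otherwise arbitrary.
\end{assumption}

Let $\Gamma\ge1$ bound the $\ell_1$ norm of every column of $C^{-1}$. The
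\emph{unconfused label} $\hat Y\doteq C^{-1}e_Y$ satisfies
\begin{equation}\label{eq:unconfused}
\E[\hat Y\mid X=x]=\lambda(x),\qquad\|\hat Y\|_1\le\Gamma .
\end{equation}
These are the only properties of $C$ that we use.

\begin{remark}
Assumption~\ref{ass:noise} covers errors of both signs in an estimated matrix.
Suppose that the confusion matrix at $x$ is $C(x)$, and that we hold an
invertible column-stochastic $C_0$ with $|[C_0^{-1}C(x)]_{rq}|\le\zeta_r$ for
all $x$ and $r\ne q$. Let $\zeta=(\zeta_r)_r$ and assume
$\sigma\doteq\sum_r\zeta_r<1$. The assumption then holds with
\[
\lambda(x)=\frac{C_0^{-1}C(x)e_{t(x)}+\zeta}{1+\sigma},\qquad
\eta_r=\frac{2\zeta_r}{1+\sigma},\qquad
C^{-1}=\frac{I+\zeta\mathbf 1^\top}{1+\sigma}\,C_0^{-1}.
\]
\end{remark}

\begin{remark}
The budgets are per label. If one only knows that the total flip probability
is at most $\eta_0<1/Q$ at every point, one takes $\eta_q=\eta_0$ for all $q$,
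and then $\eta=(Q-1)\eta_0$. Our optimality claim concerns the per-label model.
\end{remark}

\subsection{Problem: Learning down to the Noise Rate}

From independent copies of $(X,Y)$, we want a classifier $f$ whose risk
\[
\risk(f)\doteq\Pb(f(X)\ne t(X))
\]
is at most about $\eta+\varepsilon$, with probability at least $1-\delta$. Here
$\varepsilon,\delta\in(0,1)$. Running times count arithmetic operations,
comparisons and square roots.

\section{\puma: Pairwise Unconfused Multiclass Algorithm}\label{sec:puma}

\subsection{A Brief Reminder on Newman's Polynomials}

For $b\in(0,1)$ and an integer $k\ge1$, let
\[
\tau_k(b)\doteq\min_{1\le j\le k}
\left(\frac{1-b^{1/(2j)}}{1+b^{1/(2j)}}\right)^{\lfloor k/j\rfloor}.
\]
The construction below is due to Newman~\cite{Newman}.

\begin{lemma}\label{lem:newman}
There is a polynomial $P$ of degree at most $k$, with nonnegative coefficients,
such that $P(0)=1$, $P(1)^2\le(4/b)^k$, and $|P(-s)|\le\tau_k(b)P(s)$ for all
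$s\in[b,1]$.
\end{lemma}

\begin{proof}
Let $j$ attain the minimum. Put $\kappa=b^{1/(2j)}$, $a_i=\kappa^{2i-1}$ and
$P_0(s)=\prod_{i=1}^j(1+s/a_i)$. For $s\in[b,1]$,
\[
\frac{|P_0(-s)|}{P_0(s)}=\prod_{i=1}^j\frac{|a_i-s|}{a_i+s}.
\]
Every factor is at most $1$. Some $i$ has $s/a_i\in[\kappa,1/\kappa]$, and that
factor is at most $(1-\kappa)/(1+\kappa)$. Also
$P_0(1)\le2^j/\prod_ia_i=(4/b)^{j/2}$. Take $P=P_0^{\lfloor k/j\rfloor}$.
\end{proof}

\subsection{Main Result and High Level Justification}

\puma{} has two parameters, an integer $k\ge1$ and a number $\tau$ with
$\tau_k(\theta/2)\le\tau<1-\alpha$. We set
\begin{equation}\label{eq:params}
\gamma\doteq1-\tau-\alpha,\qquad
\beta\doteq\frac{\bar\eta\,\tau}{1-\tau},\qquad
R\doteq Q\Bigl(\frac8\theta\Bigr)^k,\qquad
L\doteq\frac{12\,\Gamma\sqrt{2k+1}}{\tau\gamma^2}.
\end{equation}
Note that $1-\beta=(1-\tau-\bar\eta\tau)/(1-\tau)\ge\gamma>0$.

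Let $\phi(x)=(1,x,x^{\otimes2},\dots,x^{\otimes2k})$, so that
$\|\phi(x)\|^2=2k+1$. The algorithm keeps one vector $v_{qr}$ for each ordered
pair $q\ne r$. We write $V=(v_{qr})$, $\|V\|^2=\sum\|v_{qr}\|^2$ and
$V_{qr}(x)=\ip{v_{qr}}{\phi(x)}$, and we drop $x$ when it is clear. Class $q$
\emph{beats} class $r$ at $x$ if $V_{rq}<\tau V_{qr}$.

The updates are built from two expressions, each affine in $\lambda\in\R^Q$ and
linear in $(A,B)\in\R^2$:
\begin{align}
F_{q}(\lambda;A,B)&\doteq(\eta_q-\lambda_q)B+\tau^2\lambda_qA,\label{eq:F}\\
G_{qr}(\lambda;A,B)&\doteq(\eta_r-\lambda_r)(A-B)
   +\eta_r\,\frac{1-\lambda_q}{1-\eta_q}\,B.\label{eq:G}
\end{align}
Given $V$ and $x$, define a function $\ell_{V,x}(U,\lambda)$ of a second family
of weights $U$ by the first case below that applies. Ties are broken in a fixed
order.
\begin{enumerate}
\item[(a)] Some pair has $V_{qr}+V_{rq}<1$. Set
$\ell_{V,x}(U,\lambda)=U_{qr}+U_{rq}-2$.
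\item[(b)] Some class $h$ beats all others. Set
\[
\ell_{V,x}(U,\lambda)=\sum_{r\ne h}
\frac{G_{hr}(\lambda;U_{hr},U_{rh})}{(1-\eta_h)(V_{hr}-V_{rh})}.
\]
\item[(c)] Every class $q$ fails to beat some class $r(q)\neq q$. Set
\[
\ell_{V,x}(U,\lambda)=\sum_{q}
\frac{F_{q}(\lambda;U_{q\,r(q)},U_{r(q)\,q})}{\gamma\,V_{r(q)\,q}}.
\]
\end{enumerate}
Outside case (a) we have $V_{qr}+V_{rq}\ge1$ for all pairs. In case (b) this
gives $V_{hr}>1/(1+\tau)$, and in case (c) it gives
$V_{r(q)\,q}\ge\tau/(1+\tau)$. The denominators therefore satisfy
\begin{equation}\label{eq:denoms}
V_{hr}-V_{rh}\ge(1-\tau)/2\quad\text{in (b)},\qquad
V_{r(q)\,q}\ge\tau/2\quad\text{in (c)}.
\end{equation}
The classifier $f_V$ predicts $h$ in case (b) and class $1$ otherwise. We
measure it by the loss
\[
m(V,x,\lambda)\doteq
\begin{cases}(1-\lambda_h)/(1-\eta_h)&\text{in case (b)},\\
1&\text{otherwise.}\end{cases}
\]
If $\lambda$ is admissible for $t(x)$, then
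\begin{equation}\label{eq:loss}
m(V,x,\lambda)\ge\ind\{f_V(x)\ne t(x)\}.
\end{equation}

\begin{algorithm}[t]
\caption{\puma: Pairwise Unconfused Multiclass Algorithm}\label{alg:puma}
\begin{algorithmic}[1]
\REQUIRE $T+T'$ noisy examples, $C$, the budgets, $\theta$, $k$, $\tau$
\STATE $V^1\leftarrow0$
\FOR{$i=1,\dots,T$}
\STATE receive $x_i$, predict $f_{V^i}(x_i)$, receive $y_i$, and set
$\hat y_i\leftarrow C^{-1}e_{y_i}$
\STATE $Z^i\leftarrow$ the gradient of the affine map
$U\mapsto\ell_{V^i,x_i}(U,\hat y_i)$
\STATE $V^{i+1}\leftarrow$ the projection of $V^i+\frac{R}{L\sqrt T}Z^i$ onto
$\{\|V\|\le R\}$
\ENDFOR
\STATE return the $f_{V^i}$, $i\le T$, with the smallest average of
$m(V^i,x,\hat y)$ over the last $T'$ examples
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:main}
Let Assumptions~\ref{ass:margin} and~\ref{ass:noise} hold. In both cases below,
for suitable $\tau$, $T$ and $T'$, \puma{} uses
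\[
n=(2/\theta)^{O(k)}\,\frac{Q^2\Gamma^2}{\varepsilon^2}\,
\ln\frac{4\Gamma}{\varepsilon\delta}
\]
examples, runs in time polynomial in $n$ and $d$, and meets the stated bound
with probability at least $1-\delta$.
\begin{enumerate}
\item[i)] Let $c\in(0,1]$ and $\eta\le\min\{\theta^c,1/32\}$. With
$k=\lceil1/c\rceil$, the risk is at most $\eta+3\eta^{3/2}+\varepsilon$.
\item[ii)] Let the budgets be arbitrary. With
$k=O\bigl(\ln\frac2\theta\cdot\ln\frac4{\varepsilon(1-\alpha)}\bigr)$, the risk
is at most $\bar\eta+\varepsilon$.
\end{enumerate}
\end{theorem}

Here is the idea. Let $s=\ip{w_q^*-w_r^*}{x}/2$. On classes $q$ and $r$ we have
$(\eta_r-\lambda_r)s\ge0$, which is the inequality used by the binary
algorithms. On a third class, $s$ can have either sign and can be $1/\theta$
times larger than on classes $q$ and $r$. We therefore replace $s$ by $A-B$,
where $A=P(s)^2$ and $B=P(-s)^2$. Since $A,B\ge0$ everywhere, a third class now
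costs at most $\eta_rB$, and the last term of~\eqref{eq:G} pays for it.

That term is a noise budget multiplied by a loss, so it is of second order.
Dividing by $A-B$ enlarges it by a factor of at most $\tau/(1-\tau)$, which is
about $\theta^{-1/(2k)}$. It remains negligible as long as
$\eta\ll\theta^{1/(2k)}$.

\subsection{Every Mistake Yields a Valid Update}

\begin{proposition}\label{prop:valid}
Let $0<\tau<1$, let $q\ne r$, and let $\lambda$ be admissible for a class $t$.
Let $A,B\ge0$ satisfy $B\le\tau^2A$ if $t=q$, and $A\le\tau^2B$ if $t=r$. Then
$F_q(\lambda;A,B)\ge0$ and $G_{qr}(\lambda;A,B)\ge0$.
\end{proposition}

\begin{proof}
If $t=q$, then $F_q=\eta_qB+\lambda_q(\tau^2A-B)\ge0$. If $t\ne q$, then
$\lambda_q\le\eta_q$ and both terms of~\eqref{eq:F} are nonnegative.

The last term of~\eqref{eq:G} is always nonnegative. If $t=q$, both factors of
the first term are nonnegative. If $t=r$, both are nonpositive, because
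$\lambda_r\ge1-(\alpha-\eta_r)\ge\eta_r$. If $t\notin\{q,r\}$, then
$0\le\eta_r-\lambda_r\le\eta_r$, so the first term is at least $-\eta_rB$. In
this case also $1-\lambda_q\ge1-\eta_q$, so the last term is at least
$\eta_rB$.
\end{proof}

\begin{proposition}\label{prop:witness}
There is $V^*$ with $\|V^*\|\le R$ such that $\ell_{V,x}(V^*,\lambda)\ge0$ for
every $V$, every unit vector $x$ that satisfies the margin condition, and every
$\lambda$ admissible for $t(x)$.
\end{proposition}

\begin{proof}
Take $P$ from Lemma~\ref{lem:newman} with $b=\theta/2$, and write
$P(s)^2=\sum_{i=0}^{2k}c_is^i$. Let $u_{qr}=(w_q^*-w_r^*)/2$ and
$v^*_{qr}=(c_iu_{qr}^{\otimes i})_{i=0}^{2k}$. Since $\|u_{qr}\|\le1$, we have
$\|v_{qr}^*\|\le\sum_ic_i=P(1)^2\le(8/\theta)^k$. Hence $\|V^*\|\le R$.

With $s=\ip{u_{qr}}{x}$ we have $V^*_{qr}=P(s)^2$ and $V^*_{rq}=P(-s)^2$. If
$t(x)=q$ then $s\in[b,1]$, and if $t(x)=r$ then $-s\in[b,1]$. So
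Proposition~\ref{prop:valid} applies to $(A,B)=(V^*_{qr},V^*_{rq})$. Together
with~\eqref{eq:denoms}, this settles cases (b) and (c). For case (a), the
coefficients of $P$ are nonnegative and $P(0)=1$, so $P(s)+P(-s)\ge2$. It
follows that $P(s)^2+P(-s)^2\ge2$.
\end{proof}

The current weights, in contrast, violate these inequalities where their loss
is large.

\begin{proposition}\label{prop:violated}
For every $V$, every $x$ and every probability vector $\lambda$,
\[
\ell_{V,x}(V,\lambda)\le\bar\eta-(1-\beta)\,m(V,x,\lambda).
\]
\end{proposition}

\begin{proof}
In cases (a) and (c) it suffices to show that $\ell_{V,x}(V,\lambda)\le-1$.
This is immediate in case (a). In case (c) we have
$\tau V_{q\,r(q)}\le V_{r(q)\,q}$, so the $q$th term is at most
$(\eta_q-(1-\tau)\lambda_q)/\gamma$. These bounds add up to
$(\alpha-1+\tau)/\gamma=-1$.

In case (b), write $m=m(V,x,\lambda)\ge0$. Since
$\sum_{r\ne h}\lambda_r=1-\lambda_h$,
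\[
\ell_{V,x}(V,\lambda)=\frac{\alpha-\eta_h}{1-\eta_h}-m
+m\sum_{r\ne h}\frac{\eta_r}{1-\eta_h}\cdot\frac{V_{rh}}{V_{hr}-V_{rh}}.
\]
As $h$ beats $r$, the last fraction is at most $\tau/(1-\tau)$. The right-hand
side is thus at most $\bar\eta-m+\beta m$.
\end{proof}

\begin{proposition}\label{prop:bounded}
Every update vector satisfies $\|Z^i\|\le L$.
\end{proposition}

\begin{proof}
The norm is at most $\sqrt{2k+1}$ times the sum of the absolute coefficients of
the numbers $U_{qr}$ in $\ell_{V,x}(U,\hat y)$. In case (a) this sum is $2$. In
case (b) the numerators contribute at most
$2(\alpha+\Gamma)+\bar\eta(1+\Gamma)\le6\Gamma$ in total, and each denominator
is at least $\gamma^2/2$ by~\eqref{eq:denoms}. In case (c) the numerators
contribute at most $\alpha+2\Gamma\le3\Gamma$, and each denominator is at least
$\gamma\tau/2$.
\end{proof}

\subsection{Convergence}

\begin{proposition}\label{prop:convergence}
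Let $\Delta\doteq RL\bigl(1+\sqrt{8\ln(1/\delta)}\bigr)/(\gamma\sqrt T)$.
\begin{enumerate}
\item[i)] Suppose that in each round an adversary who knows the past chooses a
unit vector $x_i$ that satisfies the margin condition and a vector $\lambda^i$
admissible for $t(x_i)$, and that $y_i$ is then drawn from $C\lambda^i$. With
probability at least $1-\delta$,
\[
\frac1T\sum_{i=1}^T\ind\{f_{V^i}(x_i)\ne t(x_i)\}
\le\frac{\bar\eta}{1-\beta}+\Delta.
\]
\item[ii)] For independent examples, let $M(V)\doteq\E\,m(V,X,\lambda(X))$.
With probability at least $1-\delta$, the same bound holds for
$\frac1T\sum_iM(V^i)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let
\[
D_i\doteq\ip{Z^i}{V^*-V^i}
=\ell_{V^i,x_i}(V^*,\hat y_i)-\ell_{V^i,x_i}(V^i,\hat y_i),
\]
and let $a=R/(L\sqrt T)$. We use the standard analysis of projected gradient
steps~\cite{Zinkevich}. The projection does not increase the distance to $V^*$,
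so
\[
\|V^{i+1}-V^*\|^2\le\|V^i-V^*\|^2-2aD_i+a^2L^2 .
\]
Summing over $i$ gives $\sum_iD_i\le RL\sqrt T$.

Since $\ell$ is affine in its second argument, \eqref{eq:unconfused} and
Propositions~\ref{prop:witness} and~\ref{prop:violated} give
\begin{equation}\label{eq:drift}
\E[D_i\mid\text{past},x_i,\lambda^i]\ge(1-\beta)\,m(V^i,x_i,\lambda^i)-\bar\eta .
\end{equation}
Moreover $|D_i|\le2RL$. By the Azuma--Hoeffding inequality, with probability at
least $1-\delta$ the sum of these conditional expectations exceeds $\sum_iD_i$
by at most $RL\sqrt{8T\ln(1/\delta)}$. Part i) follows from~\eqref{eq:loss} and
$1-\beta\ge\gamma$. For part ii), condition on the past only. The right-hand
side of~\eqref{eq:drift} then becomes $(1-\beta)M(V^i)-\bar\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Take $T=O\bigl((RL/(\gamma\varepsilon))^2\ln(4/\delta)\bigr)$. By
Proposition~\ref{prop:convergence}, with probability at least $1-\delta/2$ some
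iterate has $M(V^i)\le\bar\eta/(1-\beta)+\varepsilon/4$. The variable
$m(V,X,\hat Y)$ has mean $M(V)$ and absolute value at most $2\Gamma/\gamma$. By
Hoeffding's inequality,
$T'=O\bigl((\Gamma/(\gamma\varepsilon))^2\ln(4T/\delta)\bigr)$ examples
estimate every $M(V^i)$ to within $\varepsilon/8$, with probability at least
$1-\delta/2$. By~\eqref{eq:loss}, the output $f$ then satisfies
\begin{equation}\label{eq:general}
\risk(f)\le\frac{\bar\eta}{1-\beta}+\frac\varepsilon2 .
\end{equation}

For i), let $\kappa=(\theta/2)^{1/(2k)}$ and $\tau=1-\kappa\ge\tau_k(\theta/2)$.
The hypothesis gives $\kappa\ge\sqrt{\eta/2}\ge4\eta$, so
$\gamma=\kappa-\alpha\ge\kappa/2$. By~\eqref{eq:etas},
$(1-\eta)\beta\le\eta/\kappa\le\sqrt{2\eta}$. Since $\eta\le1/32$,
\[
\frac{\bar\eta}{1-\beta}\le\frac{\eta}{1-\eta-\sqrt{2\eta}}
\le\eta\,(1+3\sqrt\eta).
\]
In this case $1/\gamma\le4/\theta$ and $1/\tau\le1/(1-2^{-1/(2k)})\le4k$.

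For ii), let $\tau=\varepsilon(1-\alpha)/4$, $j=\lceil\log_4(2/\theta)\rceil$
and $k=j\lceil\log_3(1/\tau)\rceil$. Then $(\theta/2)^{1/(2j)}\ge1/2$, so
$\tau_k(\theta/2)\le3^{-k/j}\le\tau$. Also $\beta\le\varepsilon/3$, so
$\bar\eta/(1-\beta)\le\bar\eta+\varepsilon/2$. In this case
$1/\gamma\le1/\tau\le3^k$.

In both cases $T+T'$ has the stated size. The running time is justified in the
next subsection.
\end{proof}

\subsection{\puma, Kernels and Statistical Queries}\label{sec:kernels}

Each $v_{qr}$ is a linear combination of the vectors $\phi(x_i)$, and
$\ip{\phi(x)}{\phi(x')}=\sum_{j=0}^{2k}\ip{x}{x'}^j$. Scores and norms can
therefore be computed from the inner products of the examples, in time
polynomial in $n$ and $d$. The vectors $\phi(x)$ are never formed.

A \emph{statistical query}~\cite{Kearns} asks for the mean of a function of
$(X,Y)$ with values in $[-1,1]$, up to a given tolerance. \puma{} can be run
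with such queries alone. Replace $Z^i$ by a coordinatewise estimate of its
expectation, with Euclidean error at most $\gamma\varepsilon/(16R)$. Then
$D_i\ge(1-\beta)M(V^i)-\bar\eta-\gamma\varepsilon/8$ holds deterministically,
and the proof of~\eqref{eq:general} goes through with $2L$ in place of $L$. The
values $M(V^i)$ are queried directly. For fixed $c$, part i) of
Theorem~\ref{th:main} thus needs polynomially many queries of
inverse-polynomial tolerance.

\section{Learning without a Margin}\label{sec:nomargin}

We now take $\theta=0$, so that Assumption~\ref{ass:margin} only excludes ties.
No polynomial separates two classes by a fixed ratio at every point. We
therefore fix a region first, and then change coordinates so that
Proposition~\ref{prop:valid} holds on nearly all of the weight $A+B$ in that
region. The change of coordinates is the following.

\begin{lemma}[Forster decomposition~\cite{DTK}]\label{lem:forster}
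There is a randomized algorithm that, given a multiset $S$ of $N$ nonzero
points of $\R^d$, runs in time polynomial in $N$ and $d$ and with high
probability returns a subspace $E\ne\{0\}$ and an invertible linear map
$J:E\to\R^{\dim E}$ with two properties. First, $|S\cap E|\ge N\dim E/d$.
Second, with $z(x)=Jx/\|Jx\|$, all eigenvalues of the average of
$z(x)z(x)^\top$ over $S\cap E$ are at least $1/(2\dim E)$.
\end{lemma}

Both properties can be checked, so repetition makes the failure probability as
small as needed.

\begin{theorem}\label{th:nomargin}
Let Assumption~\ref{ass:margin} hold with $\theta=0$, and let
Assumption~\ref{ass:noise} hold with $\eta\le(dQ)^{-c}$ for some $c\in(0,1]$.
There is an algorithm with sample size and running time
$(dQ/\varepsilon)^{O(1/c^2)}\operatorname{poly}(\Gamma,\ln(2/\delta))$ that,
with probability at least $1-\delta$, returns a classifier of risk at most
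$\eta+O(\eta^{5/4})+\varepsilon$. The constants in $O(\cdot)$ are absolute.
\end{theorem}

\begin{proof}
It suffices to reach risk $\eta+O(\eta^{5/4})$ at cost
$\eta^{-O(1/c^2)}\operatorname{poly}(\Gamma,\ln(2/\delta))$. Indeed, if $\eta$
is smaller than $\min\{\varepsilon/K,(dQ)^{-c}\}$, where $K$ is a large
absolute constant, we first raise the budgets until it equals this value.

Let $\rho=\eta^{1/4}$. We may assume $\rho\le1/25$, since otherwise the claim
is trivial. Add $\rho^5/Q$ to every budget. From now on
\[
\eta_q\ge\rho^5/Q,\qquad\alpha\le3\rho^4,\qquad
\alpha-\eta_q\le(1+\rho)\rho^4\qquad\text{for all }q.
\]
We use~\eqref{eq:F} and~\eqref{eq:G} with $\tau=1-\rho$. Set
\[
\Lambda=\frac{6Q}{\rho^6},\quad b=\sqrt{\frac{\rho}{32d\Lambda}},\quad
k=\Bigl\lceil\frac{\ln b}{2\ln\rho}\Bigr\rceil,\quad
H=\Bigl(\frac4b\Bigr)^kd^{k+1},\quad
\xi=\frac{\rho^5}{Q^2},\quad\mu=\frac{\xi\rho}{64d\Lambda H}.
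\]
Then $b^{1/(2k)}\ge\rho$, so $\tau_k(b)\le\tau$. Since $dQ\le\rho^{-4/c}$, we
have $k=O(1/c)$ and $1/\mu=\rho^{-O(1/c^2)}$.

The algorithm maintains a map $p$ from $\R^d$ to the probability simplex, meant
to approximate $\lambda$. Initially $p$ is constant.

\paragraph{Step 1: sorting the points.}
Fix $x$ and write $p=p(x)$. Call a label $q$ \emph{heavy} if
$p_q\ge2\eta_q/\rho$. The other labels have total mass at most
$2\alpha/\rho\le6\rho^3$, so there is a heavy label. We distinguish three
cases.
\begin{itemize}
\item There are two heavy labels $q\neq r$. Put $x$ in the region $\Omega_{qr}$
and let
\[
\Psi_x(\lambda;A,B)=F_q(\lambda;A,B)/p_q+F_r(\lambda;B,A)/p_r .
\]
\item The only heavy label is $q$, and $p_r\ge(1+\rho)\eta_r$ for some
$r\ne q$. Put $x$ in $\Omega_{qr}$ and let
\[
\Psi_x(\lambda;A,B)=G_{qr}(\lambda;A,B)/(p_r-\eta_r)+F_q(\lambda;A,B)/(\tau p_q).
\]
\item Otherwise, call $x$ \emph{settled} and let $h(x)$ be its heavy label.
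Then
\begin{equation}\label{eq:settled}
1-p_{h(x)}\le(1+\rho)^2\rho^4 .
\end{equation}
\end{itemize}
We claim that in the first two cases
\begin{equation}\label{eq:negative}
\Psi_x(p;A,B)\le-\tfrac\rho2(A+B)\qquad\text{for all }A,B\ge0.
\end{equation}
In the first case the coefficient of $B$ is $\eta_q/p_q-1+\tau^2\le-\rho/2$,
and the coefficient of $A$ is bounded in the same way. In the second case
$p_q\ge1-6\rho^3$. The coefficient of $A$ is $-1+\tau=-\rho$, and the
coefficient of $B$ is
\[
1+\frac{\eta_r(1-p_q)}{(p_r-\eta_r)(1-\eta_q)}-\frac{1-\eta_q/p_q}{\tau}
\le1+12\rho^2-(1+\rho)(1-6\rho^4)\le-\frac\rho2 .
\]
This proves~\eqref{eq:negative}.

Write $\Psi_x(\lambda;A,B)=(u^0_x+\ip{u_x}{\lambda})A+(v^0_x+\ip{v_x}{\lambda})B$.
The absolute coefficients of $F_q$, and those of $G_{qr}$, add up to at most
$3$. Every divisor above is at least $\rho^6/Q$. Hence
$|u^0_x|+\|u_x\|_1+|v^0_x|+\|v_x\|_1\le\Lambda$.

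\paragraph{Step 2: the tests.}
Draw a fresh sample. For each region $\Omega=\Omega_{qr}$ that it meets, apply
Lemma~\ref{lem:forster} to the sample points in $\Omega$, obtaining $E$ and
$z(\cdot)$. For every unit vector $w$, the average of
$\ind\{x\in E\}\ip{w}{z(x)}^2$ over these points is at least $1/(2d)$.

The level sets $\{x\in E:\ip{w}{Jx}^2>a\|Jx\|^2\}$ are intersections of two
sets defined by quadratic inequalities. As $E,J,w,a$ vary, they form a class of
VC dimension $O(d^2)$. Apply uniform convergence and integrate over
$a\in[0,1]$. With a sample of size $\operatorname{poly}(d/\xi)$, with high
probability every region with $\D(\Omega)\ge\xi$ satisfies
\begin{equation}\label{eq:isotropy}
\E\bigl[\ind\{X\in E\}\ip{w}{z(X)}^2\bigm|X\in\Omega\bigr]\ge\frac1{4d}
\qquad\text{for all unit }w.
\end{equation}
The \emph{tests} attached to $\Omega$ are the maps
\[
g(x)=\pm\ind\{x\in\Omega\cap E\}\,\chi(z(x))\,u_x/\Lambda
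\quad\text{and}\quad
g(x)=\pm\ind\{x\in\Omega\cap E\}\,\chi(z(x))\,v_x/\Lambda,
\]
where $\chi$ ranges over the monomials of degree at most $2k+2$. We add the
test $g_0(x)=-\ind\{x\text{ settled}\}\,e_{h(x)}$. Every test has
$\|g(x)\|\le1$. Its \emph{value} is $\E\ip{\lambda(X)-p(X)}{g(X)}$.

\paragraph{Step 3: a large region has a test of large value.}
Let $\Omega=\Omega_{qr}$ have mass at least $\xi$ and
satisfy~\eqref{eq:isotropy}. Choose a unit vector $w$ such that
$s=\ip{w}{z(x)}$ has the sign of $\ip{w_q^*-w_r^*}{x}$ on $E$. If the latter
vanishes on all of $E$, then classes $q$ and $r$ have no mass in $E$, and any
unit $w$ will do. Take $P$ from Lemma~\ref{lem:newman}, and let
\[
A=s^2P(s)^2,\qquad B=s^2P(-s)^2,\qquad
\Theta(x)=\Psi_x(\lambda(x);A,B)-\Psi_x(p(x);A,B).
\]
Where $|s|\ge b$, Proposition~\ref{prop:valid} and~\eqref{eq:negative} give
$\Theta\ge\frac\rho2(A+B)\ge\frac\rho2s^2P(b)^2$. Where $|s|<b$, we have
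$A,B\le b^2P(b)^2$, so~\eqref{eq:negative} gives
$\Theta\ge-\Lambda b^2P(b)^2$. Using~\eqref{eq:isotropy}, $b^2\le1/(8d)$ and
$P(b)\ge1$,
\[
\E\bigl[\ind\{X\in E\}\,\Theta(X)\bigm|X\in\Omega\bigr]
\ge P(b)^2\Bigl(\frac\rho2\Bigl(\frac1{4d}-b^2\Bigr)-\Lambda b^2\Bigr)
\ge\frac{\rho}{32d}.
\]
On the other hand, $\Theta=\ip{\lambda-p}{u_x}A+\ip{\lambda-p}{v_x}B$. Since
$\|w\|_1\le\sqrt d$, each of $A$ and $B$ is a polynomial in $z$ of degree at
most $2k+2$ whose absolute coefficients add up to at most $P(1)^2d^{k+1}\le H$.
So some test attached to $\Omega$ has value at least
$\xi\rho/(64d\Lambda H)=\mu$.

\paragraph{Step 4: the loop.}
In each iteration, build the tests for the current $p$. Estimate all their
values to within $\mu/4$ on a second fresh sample, using $\hat Y$ in place of
$\lambda(X)$. If some test $g$ has an estimate of at least $3\mu/4$, replace
$p$ by the pointwise projection of $p+\frac\mu2g$ onto the simplex. Otherwise
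stop, and predict $h(x)$ on settled points and class $1$ elsewhere.

An update uses a test of value at least $\mu/2$, so it lowers
$\E\|\lambda(X)-p(X)\|^2$ by at least $\mu^2/4$. This quantity starts at no
more than $2$, so there are at most $8/\mu^2$ updates. We evaluate $p(x)$ by
replaying them. A union bound over the iterations, with the usual logarithmic
increase of the sample sizes, gives the claimed cost and confidence.

When the loop stops, all values are less than $\mu$. By Step~3, the unsettled
points have mass at most $Q^2\xi=\rho^5$. By~\eqref{eq:settled} and the test
$g_0$,
\[
(1-\alpha)\,\Pb\bigl(X\text{ settled},\,h(X)\ne t(X)\bigr)
\le\E\bigl[\ind\{X\text{ settled}\}(1-\lambda_{h(X)}(X))\bigr]
\le(1+\rho)^2\rho^4+\mu .
\]
The risk is therefore at most $\rho^4+O(\rho^5)=\eta+O(\eta^{5/4})$.
\end{proof}

\section{The Leading Term Cannot Be Improved}\label{sec:lower}

Let $\nu$ be the standard Gaussian measure on $\R$. The lower bound rests on
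two densities that match many more Gaussian moments than the degree needed to
tell them apart. This is the mechanism of~\cite{DK,NT}. The version we need is
proved in Appendix~\ref{apd:densities}.

\begin{lemma}\label{lem:densities}
For every $\zeta\in(0,1/4)$ there is $c_\zeta>0$ such that, for every large
enough integer $m$, there exist disjoint sets $S_+,S_-\subset\R$, a polynomial
$\pi$ of degree $2m$, and probability densities $f_0,f_1\le5/\zeta$ with
respect to $\nu$, with the following properties.
\begin{enumerate}
\item[i)] $\pi\ge1$ on $S_+$ and $\pi\le-1$ on $S_-$.
\item[ii)] $f_0$ vanishes outside $S_-$, $f_1$ vanishes outside $S_+\cup S_-$,
and $\int_{S_+}f_1\,d\nu\ge1-2\zeta$.
\item[iii)] $f_0\ge1-\zeta$ and $f_1\le1+\zeta$ on $S_-$.
\item[iv)] $f_0\nu$ and $f_1\nu$ have the same moments as $\nu$ up to order
$\lfloor c_\zeta m^2\rfloor$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{th:lower}
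Fix $Q\ge2$, $K\ge1$ and $\zeta\in(0,1/4)$. There are arbitrarily small
$\theta>0$, and dimensions $d\le1/\theta$, for which the following holds with
$C=I$ and any budgets. For every learner that makes at most $\theta^{-K}$
statistical queries of tolerance $\theta^K$, there are an instance of
Assumptions~\ref{ass:margin} and~\ref{ass:noise} and valid answers on which,
with probability at least $1/2$, its output has risk at least
\[
(1-4\zeta)\,\frac{\eta}{1+\eta}-\theta^K .
\]
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:densities} with $m$ so large that
$j\doteq\lfloor c_\zeta m^2\rfloor>8K(2m+1)$. Let $N\to\infty$ and
$\theta=N^{-(2m+1)}$. Implied constants depend only on $Q$, $K$ and $\zeta$.

\paragraph{The instances.}
Suppose that $\eta_1$ is the smallest budget. Define a probability vector $p$
by $p_r=p_1\eta_r(1-\zeta)/(1+\zeta)$ for $r\ge2$. Then $p_1=\max_qp_q$ and
$1-p_1\ge(1-2\zeta)\eta/(1+\eta)$.

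Let $u=(u_2,\dots,u_Q)$ be unit vectors of $\R^N$. Draw $Y$ from $p$. Given
$Y$, draw $z_2,\dots,z_Q\in\R^N$ independently. With respect to the standard
Gaussian measure, $z_r$ has density $f_1(\ip{u_r}{\cdot})$ if $Y=r$, and
$f_0(\ip{u_r}{\cdot})$ otherwise. The true class is $r$ if
$\ip{u_r}{z_r}\in S_+$, which forces $Y=r$. It is $1$ if there is no such $r$.
Only class $1$ is noisy, and on that class
\[
\Pb(Y=r\mid z)\le\frac{p_r\,f_1(\ip{u_r}{z_r})}{p_1\,f_0(\ip{u_r}{z_r})}\le\eta_r
\qquad(r\ge2).
\]
So Assumption~\ref{ass:noise} holds. Moreover $\Pb(Y\ne t)\le2\zeta(1-p_1)$.

Condition on the event that $\|z_r\|\le N$ for all $r$. This leaves the law of
$Y$ given $z$ unchanged, and moves the joint law by $O(e^{-N})$ in total
variation. Let $\psi(z)$ list the constant $1$ and the tensors
$z_r^{\otimes i}$ for $2\le r\le Q$ and $1\le i\le2m$, and let
$x=\psi(z)/\|\psi(z)\|$. Both $d$ and $\|\psi(z)\|$ are $O(N^{2m})$. Give class
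$1$ the score $0$ and class $r\ge2$ the score $\pi(\ip{u_r}{z_r})$. These
scores are linear in $\psi(z)$, with weights of norm $O(1)$, and the true class
leads by at least $1$. For large $N$, Assumption~\ref{ass:margin} therefore
holds and $d\le1/\theta$.

\paragraph{A fixed query reveals little.}
Let $\E_0$ refer to the law under which $Y\sim p$ is independent of standard
Gaussian $z_2,\dots,z_Q$. Let $\E_u$ refer to the instance, before the
conditioning. Draw the $u_r$ independently and uniformly.

For $f\in\{f_0,f_1\}$ and a unit vector $a$, put $g_a=f(\ip{a}{\cdot})-1$, an
element of the Gaussian $L^2$ space of $\R^N$. By iv), the Hermite coefficients
$\hat f_i$ of $f-1$ vanish for $i\le j$. Hence
\[
|\ip{g_a}{g_{a'}}|=\Bigl|\sum_{i>j}\hat f_i^2\ip{a}{a'}^i\Bigr|
=O(|\ip{a}{a'}|^j).
\]
The operator norm of $\E_a\,g_a\otimes g_a$ is at most its Hilbert--Schmidt
norm. So every $\varphi$ with $|\varphi|\le1$ satisfies
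\[
\E_a\ip{\varphi}{g_a}^2\le\bigl(\E_{a,a'}\ip{g_a}{g_{a'}}^2\bigr)^{1/2}
=O(N^{-j/2}).
\]
Now fix a query $\Phi$, and pass from $\E_0\Phi$ to $\E_u\Phi$ by changing the
law of one block $z_r$ at a time. Each change is an average over $Y$ of terms
$\ip{\varphi}{g_{u_r}}$, where $|\varphi|\le1$ and $\varphi$ does not depend on
$u_r$. The mean of $|\E_u\Phi-\E_0\Phi|$ over $u$ is thus
$O(N^{-j/4})=o(\theta^{2K})$. By Markov's inequality, this difference exceeds
$\theta^K/2$ with probability $o(\theta^K)$.

\paragraph{Conclusion.}
Fix the learner's random bits and answer each query $\Phi$ by $\E_0\Phi$. This
determines the queries and the output $f$. Add the query $\ind\{f(x)\ne y\}$,
whose mean under $\E_0$ is at least $1-p_1$. By a union bound, for a $1-o(1)$
fraction of the $u$ all these answers are within $\theta^K/2$ of $\E_u\Phi$.
For such $u$ the answers are valid, and
\[
\risk(f)\ge\Pb(f(X)\ne Y)-\Pb(Y\ne t(X))\ge(1-2\zeta)(1-p_1)-\theta^K .
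\]
Averaging over the random bits gives a single $u$ for which this happens with
probability at least $1/2$.
\end{proof}

Take $\eta=\theta^c$. Theorem~\ref{th:main}, Section~\ref{sec:kernels} and
Theorem~\ref{th:lower} together show that the best risk that polynomial
statistical query learners can guarantee is $(1+o(1))\eta$.

\section{Conclusion}

The confusion matrix of~\cite{LR} does not have to be exact, or constant within
a class. When the deviation is polynomially small, with any exponent, a
polynomial-time learner pays for it once, without the factor $1/\theta$, and
statistical query learners cannot pay less. The margin can be removed as well.
Both algorithms rest on the two inequalities of Proposition~\ref{prop:valid},
which compare two classes and remain valid on all the others.

Two questions remain open. The first is whether constant budgets can be handled
in polynomial time for $Q\ge3$, as they can for $Q=2$. The second is whether
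our guarantees can be met by a learner that outputs a linear classifier.

\appendix
\section{Moment-matching densities}\label{apd:densities}

We use Freud's inequality~\cite{Freud,LL}: there is an absolute constant $K_0$
such that every polynomial $P$ of degree at most $j$ satisfies
$\int|P'|\,d\nu\le K_0\sqrt j\int|P|\,d\nu$.

\begin{proof}[Proof of Lemma~\ref{lem:densities}]
Choose $a$ with $\nu([-a,a])\ge1-\zeta$, and cut $[-a,a]$ into $m$ cells of
length $l=2a/m$. Cut each cell $I$, from left to right, into a negative part, a
gap, a positive part and a second gap. These four intervals carry the fractions
$\zeta$, $\zeta$, $1-3\zeta$ and $\zeta$ of $\nu(I)$. Let $S_+$ be the union of
the positive parts. Let $S_-$ be the union of the negative parts and
$\R\setminus[-a,a]$. A suitable multiple of the polynomial with one simple root
in the middle of each gap satisfies i).

\paragraph{First approximation.}
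Let $\tilde f_0$ equal $1/\zeta$ on the negative parts, $1$ outside $[-a,a]$,
and $0$ elsewhere. Let $\tilde f_1$ equal $1$ on $S_-$,
$(1-\zeta)/(1-3\zeta)$ on $S_+$, and $0$ elsewhere. For
$\tilde f\in\{\tilde f_0,\tilde f_1\}$, the function $1-\tilde f$ vanishes
outside $[-a,a]$. On each cell $I$ it has integral zero and absolute integral
at most $2\nu(I)$.

Let $P$ have degree at most $j$, and write $\osc_IP=\sup_IP-\inf_IP$. The
Gaussian density varies by a factor of at most $e^{al}$ on a cell. Hence
\[
\sum_I\nu(I)\osc_IP\le l\,e^{al}\int|P'|\,d\nu\le\omega\int|P|\,d\nu,
\qquad\omega\doteq K_0\,l\,e^{al}\sqrt j .
\]
For $m\ge2a^2$ and $j=\lfloor c_\zeta m^2\rfloor$ with $c_\zeta$ small enough,
we have $\omega\le\zeta^2/4$. Subtracting a value of $P$ on each cell gives
\[
\Bigl|\int(1-\tilde f)P\,d\nu\Bigr|\le2\omega\int|P|\,d\nu .
\]
The integral of $|P|$ over the negative part of $I$ is at least
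$\zeta\bigl(\int_I|P|\,d\nu-\nu(I)\osc_IP\bigr)$. Therefore
\[
\int_{S_-}|P|\,d\nu\ge\zeta(1-\omega)\int|P|\,d\nu .
\]

\paragraph{Exact correction.}
View the polynomials of degree at most $j$ as a subspace of $L^1(S_-,\nu)$. By
the last two inequalities, the functional $P\mapsto\int(1-\tilde f)P\,d\nu$ has
norm at most $2\omega/(\zeta(1-\omega))\le\zeta$ on this subspace. By the
Hahn--Banach theorem, it is represented by a function $g$ that vanishes outside
$S_-$ and has $|g|\le\zeta$.

The function $f=\tilde f+g$ is nonnegative, because $\tilde f\ge1$ on $S_-$. It
satisfies $\int fP\,d\nu=\int P\,d\nu$ for every $P$ of degree at most $j$, so
it is a probability density and iv) holds. Applying this to $\tilde f_0$ and
$\tilde f_1$ gives $f_0$ and $f_1$. Property iii), the supports in ii) and the
bound $5/\zeta$ follow from the construction. Finally,
$\int_{S_+}f_1\,d\nu=(1-\zeta)\,\nu([-a,a])\ge1-2\zeta$.
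\end{proof}

\end{document}
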